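# Fighting Boredom in Recommender Systems at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Warlop, Lazaric and Mary model boredom in recommender systems by letting the reward of each of $K$ actions be a polynomial of degree $d$ in a recency score computed from the last $w$ actions. Their regret bound has leading term $\widetilde O((d+1)\sqrt{KT})$, and recent results on linear bandits with memory also scale linearly with $d$. We give an algorithm whose expected regret is $O(\sqrt{K(d+1)T})$, with no logarithmic factor, plus a term $\widetilde O(K(d+1)w)$ that does not depend on $T$. A high-probability version also holds. The algorithm divides the recency values into $K(d+1)$ cells and learns a separate correction for overestimation in each cell, which avoids any union bound. We prove that the leading term is optimal up to a universal constant when $d=O(\min\{K,w\}+\log w)$, and up to logarithms when $\log d$ is at most a small multiple of $w/\log w$.

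## 1 Introduction

Suppose a streaming service chooses a genre for a viewer every evening. A thriller may be welcome after a week of comedies and tiresome after a week of thrillers. The service therefore has to learn, for each genre, a curve relating recent exposure to enjoyment. It also has to plan, because tonight's choice determines which points of these curves are available tomorrow.

Warlop, Lazaric and Mary [20] take the curves to be polynomials of degree $d$ and propose the algorithm LinUCRL. With noise level $R$, their Theorem 1 states a regret of order
$$R(d+1)\sqrt{KT}\,\log T+Kw\log T,$$
up to further logarithms of the problem parameters. The model has only $N=K(d+1)$ unknowns, so one may hope for $R\sqrt{NT}$, the minimax regret of a bandit with $N$ arms. That rate is impossible for general linear rewards. We show that it is attained here, which saves a factor $\sqrt{d+1}$ and every logarithm in the leading term. We also prove lower bounds within the same model.

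**Related Work.** Linear bandits with memory were introduced in [9], and [2] obtained $\sqrt T$ regret for them. The strongest general result we know is due to Liu and Jia [16]. For $N$-dimensional features and parameters of bounded norm, they prove regret $\widetilde O(RN\sqrt T+Nw)$ and a matching lower bound. A similar upper bound appears in [12] for sliding-window constraints. Both papers use the determinant-based switching rule of [1], and neither improves the leading term of [20]. Tallying bandits [17] allow arbitrary functions of an unweighted count, which takes only $w+1$ values.

For linear bandits with finitely many actions, [5, 8] save a square root of the dimension by making the design independent of the noise. We use this idea. Those papers then take a union bound, which here would range over as many as $2^w$ recency values. For $d=0$, a bound without logarithms is due to [3].

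Several other ingredients have known origins. Controlling a regression band by the length of a curve on the sphere goes back to Hotelling and Naiman [13, 18]. A bonus that is withdrawn once a pair is sufficiently known comes from R-max [7]. Our correction rule resembles cumulative-sum tests [19] and the threshold updates of adaptive conformal inference [11].

## 2 Problem Formulation

There are $K\ge2$ actions, and the state $s_t=(a_{t-1},\dots,a_{t-w})$ lists the last $w\ge1$ of them. The initial state is arbitrary. As in [20], the recency and the mean reward are
$$\rho(s_t,a)=\sum_{\tau=1}^w\frac{\mathbb 1\{a_{t-\tau}=a\}}{\tau},\qquad r(s,a)=x(\rho(s,a))^{\mathsf T}\theta_a^*,\qquad x(\rho)=(1,\rho,\dots,\rho^d)^{\mathsf T}.$$
We write $z=(s,a)$ for a state-action *pair* and $\phi(z)=e_a\otimes x(\rho(z))\in\mathbb R^N$ for its feature vector. The learner observes $r_t=r(z_t)+\varepsilon_t$. Given the past and $a_t$, the noise $\varepsilon_t$ is $R$-sub-Gaussian for a known $R>0$.

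Mean rewards lie in $[0,1]$, and no bound on $\|\theta_a^*\|$ is needed. Under the assumption $\|\theta_a^*\|\le B$ of [20], the rewards lie in a known interval. Rescaling that interval to $[0,1]$ changes only the horizon-independent term of our bound.

The pairs are the edges of a directed graph on the states, in which any state can be reached from any other in exactly $w$ steps. For a function $g$ of pairs, let $\eta(g)$ be its largest average over a cycle. The optimal average reward is $\eta^*=\eta(r)$, and the regret is
$$\Delta(T)=T\eta^*-\sum_{t=1}^T r(z_t).$$

To *follow* $g$ means to move in $w$ steps to a cycle with average $\eta(g)$ and then go around it. We enter the cycle at a point from which all partial sums of $g-\eta(g)$ are nonnegative. A point where the partial sums around the cycle are smallest has this property.

If there are at most $d$ possible recency values, we lower $d$ to their number minus one, which leaves the model unchanged. The vectors $x(\rho)$ then span $\mathbb R^{d+1}$. By the Kiefer–Wolfowitz theorem [14], there is a distribution on the recency values whose matrix $\Gamma=\mathbb E[x(\rho)x(\rho)^{\mathsf T}]$ satisfies the first inequality below at every recency value. The second holds because $0\le r\le1$.
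$$\|x(\rho)\|^2_{\Gamma^{-1}}\le d+1,\qquad \|\theta_a^*\|_\Gamma^2\le1. \tag{1}$$

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, $u_+=\max\{u,0\}$, and $H_n=\sum_{i\le n}1/i$.

## 3 Linear Reinforcement Learning with Audited Estimates

**The Learning Algorithm.** LinAudit (Alg. 1) works in phases. Each phase begins with a *replay* of earlier action sequences. These sequences are fixed before the new noise is drawn, so the replay yields a fixed-design estimate. The phase continues with a *trial*, in which the learner plans with this estimate and an exploration bonus. During the trial it compares predicted and observed rewards, and lowers its predictions wherever they have been too high.

The comparison is made on *cells*. Let $V$ be a positive definite block-diagonal matrix with blocks $V^{(a)}$, and define
$$\psi_a(\rho)=\frac{(V^{(a)})^{-1/2}x(\rho)}{\|(V^{(a)})^{-1/2}x(\rho)\|},\qquad \rho\in[0,H_w].$$
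By the spherical Crofton formula [10, Thm. 3.1], the length $\int\|\psi_a'\|$ of this curve is $\pi$ times the expected number of zeros of $\langle u,\psi_a(\cdot)\rangle$, where $u$ is a standard Gaussian vector. These are zeros of a nonzero polynomial of degree at most $d$. The length is therefore at most $\pi d$, **whatever $V$ is**.

For each action, we cut $[0,H_w]$ into $d+1$ intervals on which the curve has length at most $\pi$. A cell consists of the pairs with a given action and with recency in one of its intervals. There are $N$ cells, some possibly empty, and $I(z)$ denotes the cell of $z$.

---

**Algorithm 1** The LinAudit algorithm.

**Init:** Given $p\ge1$, set $\bar R=R\sqrt p$, $\;n_0=N\lceil w+\bar R^2\rceil$ and $V=\bar R^2\,\mathrm{Id}_K\otimes\Gamma$.

**For** phases $k=1,2,\dots$:

1. Set $n_k=2^kn_0$, $\;\gamma_k=\bar R\sqrt{N/n_k}$, $\;b_k=\bar R^2/\gamma_k$ and $V_k=V$. Form the cells of $V_k$ and the widths
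$$\sigma_k(z)=\min\{1,\bar R\|\phi(z)\|_{V_k^{-1}}\}.$$

2. **Replay.** For each $j<k$, move in $w$ steps to the initial state of trial $j$ and repeat its actions. Set $\widehat\theta_k=V_k^{-1}\sum_t\phi(z_t)r_t$, summing only over the repeated steps of this phase. Let $\widehat r_k(z)$ be $\phi(z)^{\mathsf T}\widehat\theta_k$ clipped to $[0,1]$.

3. **Trial.** Set $\beta_I=D_I=0$ for every cell. Play $n_k$ steps, divided into episodes as follows.
   - At the start of an episode set $U=V$. Call $z$ *open* if $\bar R\|\phi(z)\|_{U^{-1}}>\sigma_k(z)/8$. Follow $g$, where
$$q(z)=\big(\widehat r_k(z)-\beta_{I(z)}\sigma_k(z)\big)_+,\qquad g(z)=q(z)+128\,\sigma_k(z)\mathbb 1\{z\text{ is open}\}.$$
   - After each step, add $\phi(z_t)\phi(z_t)^{\mathsf T}$ to $V$. For $I=I(z_t)$, add $q(z_t)-r_t-\gamma_k$ to $D_I$.
   - If $D_I\ge b_k$, raise an *alarm*: increase $\beta_I$ by one and reset $D_I$ to zero.
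   - End the episode after an alarm, or once the sum of $\|\phi(z_t)\|^2_{U^{-1}}$ over its open steps is at least $1$.

---

The matrix $V$ changes only during trials, and the algorithm does not need to know $T$. As with LinUCRL, each episode requires solving a planning problem on $K^w$ states.

**Theoretical Analysis.** The parameter $p$ selects the moment of the regret that is controlled.

**Theorem 1.** *Let $p\ge1$ and $\ell=\log\big((d+2)(1+w/(pR^2))\big)$. For every $T$, LinAudit satisfies*
$$\big(\mathbb E\,\Delta(T)_+^p\big)^{1/p}\le C R\sqrt{p\,K(d+1)\,T}+C\,K(d+1)(w+pR^2)\,\ell^2 .$$
*In particular, $p=1$ gives*
$$\mathbb E\,\Delta(T)\le CR\sqrt{K(d+1)T}+CK(d+1)(w+R^2)\,\ell^2 .$$
*With $p=\log(e/\delta)$, the first bound holds for $\Delta(T)$ itself with probability at least $1-\delta$.*

The leading term depends neither on the window nor on the size of the parameters or features. The second term does not depend on $T$. For constant $R$ and $p$, it has the same order as the memory term of [16] up to logarithms, and it is dominated once $T\ge Nw^2\ell^4$. The proof does not use the particular weights $1/\tau$.

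The memory term stated in [20] has no factor $d+1$, so that bound can be smaller than ours at short horizons. However, its derivation has a gap. LinUCRL replans only when an action count doubles, whereas the proof uses the design matrix at the current step. The conclusion can fail as a result.

**Proposition 2.** *Let $K=2$, $w=d=1$, $r=1-\rho$ and $\varepsilon_t=0$. With the count-doubling rule of [20] and any fixed positive parameters, LinUCRL has $\limsup_T\Delta(T)/T>0$.*

The standard repair is determinant doubling [1, 16], which restores the leading term of [20] with a memory term $\widetilde O(Nw)$. Theorem 1 improves the leading term of both the stated and the repaired bound.

## 4 Lower Bounds

Let $\Delta^*(T)$ be the minimax expected regret in the model of Sec. 2 with independent $\mathcal N(0,R^2)$ noise. Lower bounds for general features do not apply, since here the features are prescribed and the learner cannot choose recency values freely.

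**Theorem 3.** *For all $K\ge2$, $w\ge1$ and $d\ge0$,*
$$\liminf_{T\to\infty}\frac{\Delta^*(T)}{\sqrt T}\ge cR\sqrt{KD},\qquad D=1+\min\big\{d,\ \min\{K,w\}+\log w\big\}.$$
*If $d,w\ge2$ and $\log d\le cw/\log w$, the same inequality holds with $D=d/(\log d\,\log w)$.*

Thus, whenever $d=O(\min\{K,w\}+\log w)$ and $T$ is large enough,
$$\Delta^*(T)=\Theta\big(R\sqrt{K(d+1)T}\big).$$
Some restriction relating $d$ to $w$ is necessary, because there are at most $2^w$ recency values.

## 5 Conclusion

Polynomial boredom curves can be learned with the same leading regret as a bandit with one arm per unknown coefficient, and this rate is optimal over a wide range of degrees. Two gaps remain. For larger degrees covered by Theorem 3, our bounds differ by at most a factor of order $\sqrt{\log d\,\log w}$. Also, the lower bounds concern large horizons and do not determine the best horizon-independent term.

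## A Proof of Theorem 1

Let $\mathcal G_k$ be the history at the start of phase $k$. It determines $V_k$, $\sigma_k$, the cells, and all pairs visited in the replay of that phase. Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\|X\|_{p,k}=\mathbb E[|X|^p\mid\mathcal G_k]^{1/p}$.

If $X$ is $v$-sub-Gaussian, the inequality $|X|^p\le(p/(eu))^pe^{u|X|}$ with $u=\sqrt p/v$ gives
$$\|X\|_p\le 2v\sqrt{p/e}\le\tfrac54v\sqrt p. \tag{2}$$

We first prove four propositions, on planning, estimation, alarms and exploration.

**Proposition 4.** *Let $0\le g\le h$. The sum of $g$ along any path of $n$ steps is at most $n\eta(g)+hw$. Following $g$ for $n$ steps gives a sum of at least $n\eta(g)-hw$.*

*Proof.* Any path can be closed with $w$ further steps, and the resulting closed walk splits into cycles. The sum along the path is thus at most $(n+w)\eta(g)$. Following $g$ gives at least $(n-w)_+\eta(g)$, by the choice of entry point. Finally, $0\le\eta(g)\le h$. ∎

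**Proposition 5.** *In phase $k$ there are variables $Z_I$, determined at the end of the replay, such that $\|Z_I\|_{p,k}\le7$ and $|\widehat r_k(z)-r(z)|\le Z_{I(z)}\sigma_k(z)$ for all $z$.*

*Proof.* Fix an action $a$, and write $\Sigma=V_k^{(a)}\succeq\bar R^2\Gamma$. Let $\xi=\Sigma^{-1/2}\sum_tx_t\varepsilon_t$, where $x_t=x(\rho(z_t))$ and the sum is over the repeated steps with action $a$. The $x_t$ are $\mathcal G_k$-measurable, and $\sum_t x_tx_t^{\mathsf T}=\Sigma-\bar R^2\Gamma$. Hence, given $\mathcal G_k$, the variable $\langle u,\xi\rangle$ is $R\|u\|$-sub-Gaussian for each fixed $u$.

The error of the unclipped estimate at recency $\rho$ is
$$\|x(\rho)\|_{\Sigma^{-1}}\big\langle\psi_a(\rho),\ \xi-\bar R^2\Sigma^{-1/2}\Gamma\theta_a^*\big\rangle ,$$
and $\|\bar R^2\Sigma^{-1/2}\Gamma\theta_a^*\|\le\bar R\|\theta_a^*\|_\Gamma\le\bar R$ by (1). Identify a cell of action $a$ with its interval, and set
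$$Z_I=1+\bar R^{-1}\sup_{\rho\in I}|\langle\psi_a(\rho),\xi\rangle|.$$
On $I$, the error is at most $Z_I\bar R\|\phi(z)\|_{V_k^{-1}}$ in absolute value. Clipping does not increase it and makes it at most $1\le Z_I$. This proves the pointwise bound.

For any $\rho_0\in I$, the supremum is at most $|\langle\psi_a(\rho_0),\xi\rangle|+\int_I|\langle\psi_a'(\rho),\xi\rangle|\,d\rho$. Since $\int_I\|\psi_a'\|\le\pi$, Minkowski's inequality and (2) give $\|Z_I\|_{p,k}\le1+\frac54(1+\pi)\le7$. ∎

From now on, $\beta_I$ is the value of the counter at the end of trial $k$, and $q_t$ is the function $q$ in use at step $t$. Define the number of alarms and the total overestimation by
$$J_k=\sum_I\beta_I,\qquad A_k=\Big(\sum_{t\in\text{trial }k}\big(q_t(z_t)-r(z_t)\big)\Big)_+ .$$

**Proposition 6.** *We have $\|\beta_I\|_{p,k}\le9$, $\ \|J_k\|_p\le9N$, and $\|A_k\|_p\le C(\bar R\sqrt{Nn_k}+N)$.*

*Proof.* Condition on the history at the start of the trial. Once the counter of $I$ is at least $Z_I$, Prop. 5 gives $q_t\le r$ on $I$. Each subsequent increment of $D_I$ is then at most $-\varepsilon_t-\gamma_k$. From a reset until the next alarm in $I$, the process $\exp(2\gamma_kD_I/R^2)$ is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, that alarm occurs with conditional probability at most $\exp(-2\gamma_kb_k/R^2)=e^{-2p}$.

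It follows that $\mathbb P(\beta_I\ge\lceil Z_I\rceil+j)\le e^{-2pj}$, and so
$$\mathbb E(\beta_I-\lceil Z_I\rceil)_+^p\le\sum_{j\ge1}j^pe^{-2pj}\le\sum_{j\ge1}e^{-pj}\le1 .$$
Thus $\|\beta_I\|_{p,k}\le7+1+1$. Summing over cells bounds $J_k$.

The visits to $I$ split into at most $\beta_I+1$ runs, one for each value of the counter. If we leave out the alarm step, the increments of $D_I$ in a run sum to less than $b_k$. At an alarm step, $q_t(z_t)-r(z_t)\le1$. Therefore
$$\sum_t\big(q_t(z_t)-r(z_t)\big)\le n_k\gamma_k+b_k(N+J_k)+J_k+\sum_t\varepsilon_t-\sum_{t\text{ alarm}}\varepsilon_t .$$
Since $|\varepsilon_t|\le b_k+\varepsilon_t^2/b_k$, the last sum has absolute value at most $b_kJ_k+\sum_t\varepsilon_t^2/b_k$. By (2), applied with $p$ and with $2p$,
$$\Big\|\sum_t\varepsilon_t\Big\|_p\le\tfrac54\bar R\sqrt{n_k},\qquad\Big\|\sum_t\varepsilon_t^2\Big\|_p\le4n_k\bar R^2 .$$
The claim follows because $n_k\gamma_k=Nb_k=n_k\bar R^2/b_k=\bar R\sqrt{Nn_k}$. ∎

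Let $E_k$ be the number of episodes in trial $k$, and let $B_k$ be the sum of $\sigma_k(z_t)$ over its open steps.

**Proposition 7.** *There are $\mathcal G_{k+1}$-measurable variables $\Lambda_k\ge0$ such that, on every trajectory, $\sum_k\Lambda_k\le CN\log(d+2)$ and*
$$E_k\le J_k+CN+\Lambda_k,\qquad B_k\le E_k+C\bar R\sqrt{Nn_k}+64\bar R^2\Lambda_k .$$

*Proof.* For $W\succ0$, define the potential
$$\Psi_W(U)=\log\det(U+W)-\log\det U=\log\det(\mathrm{Id}+W^{1/2}U^{-1}W^{1/2}).$$
It is nonnegative and nonincreasing in $U$ for the positive semidefinite order.

Consider an episode with starting matrix $U$, and write $\phi_t=\phi(z_t)$. Take any set of its steps satisfying
$$\|\phi_t\|^2_{W^{-1}}\le\tfrac12\|\phi_t\|^2_{U^{-1}}. \tag{3}$$
With sums over this set, let $u=\min\{1,\sum\|\phi_t\|^2_{U^{-1}}\}$. Choose $\alpha\in[0,1]$ so that $M=\alpha\sum\phi_t\phi_t^{\mathsf T}$ has $\operatorname{tr}(U^{-1}M)=u$. The matrix at the end of the episode dominates $U+M$. During the episode, the potential thus drops by at least
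$$\log\frac{\det(U+M)}{\det U}-\log\frac{\det(U+W+M)}{\det(U+W)}\ge\log(1+u)-\operatorname{tr}(W^{-1}M)\ge u\log2-\frac u2\ge\frac u6. \tag{4}$$

Call an open step *narrow* if $\sigma_k(z_t)<1$, and *wide* otherwise. Let $u_e$ and $u_e'$ be the values of $u$ for the narrow and the wide steps of episode $e$, respectively.

- Narrow steps satisfy (3) with $W=128V_k$. Summing (4) over trial $k$ gives $\sum_eu_e\le6N\log129$.
- Wide steps have $\|\phi_t\|^2_{U^{-1}}>1/(64\bar R^2)$. By (1), they satisfy (3) with $W=128(d+1)V_1$. Let $\Lambda_k$ be the sum of $u_e'$ over trial $k$. Summing (4) over all trials gives $\sum_k\Lambda_k\le6N\log(1+128(d+1))$.

Every episode of a trial except the last ends with an alarm or has $u_e+u_e'\ge1$. This bounds $E_k$.

The final steps of the episodes contribute at most $E_k$ to $B_k$. Over the other open steps of an episode, the sum of $\|\phi_t\|^2_{U^{-1}}$ is below $1$, so its narrow and wide parts are at most $u_e$ and $u_e'$. Every open step has $\sigma_k(z_t)^2\le64\bar R^2\|\phi_t\|^2_{U^{-1}}$. Hence the non-final wide steps number at most $64\bar R^2\Lambda_k$. The non-final narrow steps have $\sum\sigma_k(z_t)^2\le C\bar R^2N$, so they contribute at most $C\bar R\sqrt{Nn_k}$ by the Cauchy–Schwarz inequality. ∎

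*Proof of Thm. 1.* Fix an optimal cycle for $r$, and let $\mu(f)$ be the average of a function $f$ over it. Define
$$X_k=n_k\,\mu(\sigma_k),\qquad F_k=w+\sum_{t\in\text{trial }k}\big(\eta^*-r(z_t)\big).$$
Prop. 4 gives $F_k\ge0$. We derive one recursion that controls both quantities.

*One phase.* Let $O_k=\{z:\bar R\|\phi(z)\|_{V_{k+1}^{-1}}>\sigma_k(z)/8\}$ and $Q_k=n_k\,\mu(\sigma_k\mathbb 1_{O_k})$. We have $\sigma_{k+1}\le\sigma_k$ everywhere and $\sigma_{k+1}\le\sigma_k/8$ outside $O_k$. Hence
$$X_{k+1}\le X_k/4+2Q_k. \tag{5}$$

Pairs in $O_k$ are open throughout trial $k$. By Prop. 5, the function followed in any episode of that trial satisfies $0\le g\le129$ and
$$g(z)\ge r(z)-(Z_{I(z)}+\beta_{I(z)})\sigma_k(z)+128\,\sigma_k(z)\mathbb 1_{O_k}(z).$$
Set
$$\bar Z_k=\sum_I\frac{\mu(\sigma_k\mathbb 1_I)}{\mu(\sigma_k)}(Z_I+\beta_I).$$
This is a convex combination with $\mathcal G_k$-measurable weights, so $\|\bar Z_k\|_{p,k}\le16$ by Props. 5 and 6. Because only this average enters the argument, no union bound over cells is needed.

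Apply Prop. 4 to each episode, and use $\eta(g)\ge\mu(g)$. Summing over the trial gives
$$\sum_tq_t(z_t)+128B_k\ge n_k\eta^*-\bar Z_kX_k+128Q_k-129wE_k .$$
With $Y_k=A_k+128B_k+130wE_k$, this implies $F_k+128Q_k\le\bar Z_kX_k+Y_k$. Together with (5), we obtain
$$X_{k+1}+\frac{F_k}{64}\le M_kX_k+Y_k,\qquad M_k=\frac14+\frac{\bar Z_k}{64},\qquad\|M_k\|_{p,k}\le\frac12. \tag{6}$$
Both $M_k$ and $Y_k$ are nonnegative and $\mathcal G_{k+1}$-measurable.

*Summing the trials.* Put $Y_0=n_1\ge X_1$. Unrolling (6) gives, for every $m\ge1$,
$$\sum_{k=1}^mF_k\le64\sum_{j=0}^mY_j\Pi_j,\qquad\Pi_j=\sum_{i=j}^m\ \prod_{k=j+1}^iM_k .$$
By the tower property and Minkowski's inequality, $\|\Pi_j\|_{p,j+1}\le\sum_{i\ge j}2^{-(i-j)}=2$.

For $j\ge1$, Props. 6 and 7 give $Y_j\le Y_j'+C(w+\bar R^2)\Lambda_j$, where
$$Y_j'=A_j+C\bar R\sqrt{Nn_j}+Cw(N+J_j),\qquad\|Y_j'\|_p\le C(\bar R\sqrt{Nn_j}+Nw).$$
Conditioning on $\mathcal G_{j+1}$ shows that $\|Y_j'\Pi_j\|_p\le2\|Y_j'\|_p$. Let $\Lambda=CN\log(d+2)$ be the deterministic bound on $\sum_j\Lambda_j$. Hölder's inequality and the same conditioning give
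$$\mathbb E\Big(\sum_j\Lambda_j\Pi_j\Big)^p\le\Lambda^{p-1}\,\mathbb E\sum_j\Lambda_j\Pi_j^p\le(2\Lambda)^p .$$
Since the $n_j$ grow geometrically,
$$\Big\|\sum_{k=1}^mF_k\Big\|_p\le C\bar R\sqrt{Nn_m}+Cn_0\big(m+\log(d+2)\big). \tag{7}$$

*Adding the replays.* Replaying trial $j$, including the $w$ steps needed to reach its initial state, has regret at most $F_j$. Phase $k$ therefore has regret at most $\sum_{j\le k}F_j$.

Phase lengths are deterministic. Let $m$ be the phase containing step $T$. If $m=1$, then $\Delta(T)\le n_1$ and the theorem holds. Otherwise $n_m\le2T$. By Prop. 4, the part of phase $m$ after step $T$ has regret at least $-w$. Summing (7) over phases thus yields
$$\|\Delta(T)_+\|_p\le C\bar R\sqrt{NT}+Cn_0\,m(m+\ell).$$

Note that $n_0\le2N(w+\bar R^2)$. If $m\le3\ell$, the last term is at most $CN(w+\bar R^2)\ell^2$. If $m>3\ell$, then $T\ge2^{m-1}n_0$ gives
$$\bar R\sqrt{NT}\ge n_0\,2^{m/2-1}e^{-\ell/2}\ge n_0\,2^{m/2-1}e^{-m/6}\ge c\,n_0m^2,$$
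so the last term is absorbed by the first. This proves the moment bound. The high-probability statement follows from Markov's inequality, which gives $\mathbb P\big(\Delta(T)>e\|\Delta(T)_+\|_p\big)\le e^{-p}$. ∎

## B Proof of Proposition 2

In each episode, LinUCRL executes an optimal stationary policy for the reward $x^{\mathsf T}\widehat\theta_{t,a}+c_{t,a}\|x\|_{V_{t,a}^{-1}}$ computed at the start of the episode. Here $\widehat\theta_{t,a}$ is the ridge estimate with parameter $\lambda$, $V_{t,a}$ is its design matrix, and $c_{t,a}=\Theta(\sqrt{\log t})$. The episode ends when the count of some action doubles.

In our instance $\eta^*=1$, and $\Delta(T)$ counts the steps that repeat the previous action. Suppose $\Delta(T)=o(T)$. Then by time $t$, each action has been played at least $t/2-o(t)$ times at recency $0$.

A stationary policy either alternates or, after at most one step, repeats a single action. An episode of the second kind starting at time $t$ lasts at least $t/2-o(t)$ steps, which forces $\Delta(2t)\ge t/2-o(t)$. So there are finitely many such episodes, and the total number $n$ of repeats is finite.

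By the Cauchy–Schwarz inequality,
$$\|(1,1)\|^2_{V_{t,a}^{-1}}\ge1/(V_{t,a})_{22}\ge1/(\lambda+n),$$
whereas $\|(1,0)\|^2_{V_{t,a}^{-1}}=O(1/t)$. Without noise, $\|\widehat\theta_{t,a}\|\le\|\theta_a^*\|$. The optimistic reward of repeating therefore tends to infinity, while that of alternating stays bounded. All late episodes are then of the second kind, a contradiction. ∎

## C Proof of Theorem 3

A *model function* is a function of pairs that, for each action, is a polynomial of degree at most $d$ in the recency. We first adapt the usual change-of-measure argument for parallel bandit problems [4, 15].

**Proposition 8.** *Let $r_0$ be a model function with values in $[\frac14,\frac12]$, and call $z$ allowed if $r_0(z)=\frac12$. Let $h_{g,i}$, for $g\in[G]$ and $i\in[M]$, be model functions with the following properties.*

1. *On allowed pairs, $h_{g,i}\ge0$ and $\sum_{g,i}h_{g,i}\le1$.*
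2. *For each $v\in[M]^G$, the function $\sum_gh_{g,v_g}$ has long-run average at least $\frac14$ along some infinite path of allowed pairs.*
3. *For large $T$, each $h_{g,i}$ sums to at most $10T/G$ over the allowed steps of any path of length $T$.*

*If $M\ge2560$, then $\Delta^*(T)\ge cR\sqrt{GMT}$ for all large $T$.*

*Proof.* In this proof, $O(\cdot)$ may depend on everything except $T$ and the learner. Let $\zeta=R\sqrt{GM/T}/1100$ and $h_{g,0}=0$. For $v\in\{0,\dots,M\}^G$, set $r_v=r_0+\zeta\sum_gh_{g,v_g}$.

For large $T$, these rewards lie in $[0,1]$. They are at most $\frac12+\zeta$ on allowed pairs and at most $\frac12-\kappa$ on the others, for a fixed $\kappa>0$. By properties 1 and 2, every instance has $\eta^*\ge\frac12$, and $\eta^*\ge\frac12+\zeta/4$ when $v\in[M]^G$.

We may assume that the learner has expected regret at most $\zeta T$ on every instance, since otherwise we are done. On each instance, the expected number of steps that are not allowed is then at most $2\zeta T/\kappa=O(\sqrt T)$.

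Let $\bar h_{g,i}$ equal $h_{g,i}$ on allowed pairs and zero elsewhere. Let $\tau_g$ be the first time at which the running sum of $\sum_i\bar h_{g,i}(z_t)$ reaches $n=160T/G$, or $T$ if it has not done so by then. Put $S_{g,i}=\sum_{t\le\tau_g}\bar h_{g,i}(z_t)$, so that $\sum_iS_{g,i}\le n+1$. By property 1, at most $G/160$ groups reach $n$. Property 3 then gives, for $v\in[M]^G$,
$$\sum_{t\le T}\sum_g\bar h_{g,v_g}(z_t)\le\frac T{16}+\sum_gS_{g,v_g}. \tag{8}$$

Let $v'$ be $v$ with coordinate $g$ set to zero. Since $\bar h^2\le\bar h$, the Kullback–Leibler divergence of the history up to $\tau_g$ under $v'$, relative to $v$, is at most $\frac{\zeta^2}{2R^2}\big(\mathbb E_{v'}S_{g,v_g}+O(\sqrt T)\big)$. Pinsker's inequality and property 3 yield
$$\mathbb E_vS_{g,v_g}\le\mathbb E_{v'}S_{g,v_g}+\frac{5T\zeta}{GR}\sqrt{\mathbb E_{v'}S_{g,v_g}+O(\sqrt T)} .$$
By Jensen's inequality, the average of the right side over $v_g\in[M]$ is at most
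$$\frac TG\Big(\frac{160}M+\frac{5\sqrt{160}}{1100}+o(1)\Big)\le\frac T{8G}.$$
For uniform $v\in[M]^G$, the left side of (8) thus has mean at most $3T/16$. The mean regret is at least $\zeta T(\frac14-\frac3{16})=\zeta T/16$. ∎

*Proof of Thm. 3.* Constant polynomials give a Gaussian $K$-armed bandit, so $\Delta^*(T)\ge cR\sqrt{KT}$ for large $T$ [15, Thm. 15.2]. We give three constructions, each with $GM\ge cKm$ for a different integer $m$. In each of them we may assume that $m$ exceeds a large universal constant, since otherwise the $K$-armed bound suffices. This also ensures $M\ge2560$.

*(a) Long windows: $m=\min\{d,\lfloor H_w/2\rfloor\}$.* Take $r_0=\frac12$ and $G=1$. The normalized Fejér kernel
$$\Phi(\omega)=\Big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big)^2$$
is a trigonometric polynomial of degree $m-1$. It satisfies $\sum_{j=0}^{m-1}\Phi(\omega-\omega_j)=1$, where $\omega_j=2\pi j/m$.

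Parametrize recency by $\cos\omega=2\rho/H_w-1$ with $\omega\in[0,\pi]$. For each action $a$ and each $\omega_j\in[\pi/3,\pi/2]$, take the function equal to $\Phi(\omega-\omega_j)+\Phi(\omega+\omega_j)$ on action $a$ and to zero on the other actions. It is even in $\omega$, hence a model function. Properties 1 and 3 hold, and $M\ge cKm$.

For property 2, let $\alpha=(1+\cos\omega_j)/2\ge\frac12$, and play $a$ exactly when $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$. The number of plays in any $\tau$ consecutive steps is within $1$ of $\alpha\tau$. Summation by parts gives $|\rho-\alpha H_w|\le1$. Thus $|\cos\omega-\cos\omega_j|\le1/m$, so $|\omega-\omega_j|\le2/m$ and $\Phi(\omega-\omega_j)\ge\sin^21>\frac12$. The long-run average is at least $\frac14$.

*Setup for (b) and (c).* Given a set $\mathcal V$ of at most $d/2$ recency values, let $r_0=\frac12$ on action $K$. On the other actions, let
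$$r_0=\tfrac12-\kappa_0\prod_{y\in\mathcal V}(\rho-y)^2,$$
with $\kappa_0>0$ small enough that $r_0\ge\frac14$. A pair is allowed exactly when its action is $K$ or its recency lies in $\mathcal V$. For $a<K$ and $\mathcal V'\subseteq\mathcal V$, interpolation gives a model function $h[a,\mathcal V']$ that, on allowed pairs, is the indicator of action $a$ with recency in $\mathcal V'$.

For a period $P\le w$ and $j\in[P]$, let $y_j$ be the sum of $1/\tau$ over $\tau\in[w]$ with $\tau\equiv j \pmod P$. Then $y_1>\dots>y_P$. If an action is played periodically at the residues $S\subseteq\mathbb Z_P$, its recency at residue $o$ is $\sum_jy_j\mathbb 1\{o-j\in S\}$.

*(b) Many actions: $m=\lfloor\min\{d,K-1,w\}/4\rfloor$.* Take $G=m$, $P=4m$ and $\mathcal V=\{y_P+y_j:m<j<3m\}$. Assign to the groups disjoint sets of $\lfloor(K-1)/m\rfloor$ actions other than $K$. The functions of a group are $h[a,\{y_P+y_u\}]$, where $a$ is one of its actions and $m<u\le2m$. Property 1 holds, and $M\ge(K-1)/2$.

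Given one choice $(a,u)$ per group, place the sets $\{o,o+u\}$ disjointly in $\mathbb Z_P$. This can be done greedily, since each earlier set excludes at most four values of $o$. Play each chosen action on its set and action $K$ elsewhere. The two recencies of a chosen action are $y_P+y_{P-u}$ and $y_P+y_u$, both in $\mathcal V$. Each group contributes at least $1$ per period, which proves property 2.

For property 3, let $L=\lceil w/P\rceil$, so that $y:=y_P+y_u\le2H_L/m$. Suppose an action is played with recency $y$ at times $t_1<\dots<t_n$ in $[T]$. If $n<2L$, the property holds for large $T$. Otherwise, use $\mathbb 1\{\tau\le w\}/\tau\ge1/\tau-1/w$, the bound $\sum_{i>l}(t_i-t_{i-l})\le lT$, and the Cauchy–Schwarz inequality:
$$ny\ge\sum_{l=1}^L\sum_{i>l}\Big(\frac1{t_i-t_{i-l}}-\frac1w\Big)\ge\sum_{l=1}^L\frac{(n-l)^2}{lT}-\frac{nL}w\ge\frac{n^2H_L}{4T}-\frac{2n}P .$$
Hence $n/T\le8/m+8/P=10/G$.

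*(c) Large degrees: $m=\lfloor d/(2P)\rfloor$, where $P=\lceil C_0\log d\,\log w\rceil$.* Here $C_0$ is a large universal constant, and the hypothesis on $d$ ensures $P\le w$. By Chebyshev's estimates, $(w/2,w]$ contains at least $cw/\log w$ primes. Each residue class modulo $P$ contains at most $2w/P$ integers of $[w]$. For $C_0$ large enough, at least $\log_2(8d^2)$ classes therefore contain such a prime.

The numbers $y_j$ of these classes have distinct subset sums, by an argument in the spirit of [6]. Indeed, expand a nontrivial combination with coefficients in $\{-1,0,1\}$ into unit fractions. For some such prime, exactly one denominator is divisible by it, so the combination is nonzero.

Now choose $S\subseteq\mathbb Z_P$ uniformly at random. By conditioning on the other classes, the recency at a fixed residue takes any given value with probability at most $1/(8d^2)$. Since $P\le d$, all $P$ recencies avoid a given set of at most $d$ values with probability at least $\frac78$. Also, $|S|\ge P/2$ with probability at least $\frac12$.

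We can thus successively choose $m$ patterns, each of density at least $\frac12$, whose sets of recency values $\mathcal V_1,\dots,\mathcal V_m$ are disjoint. Their union $\mathcal V$ has at most $mP\le d/2$ elements. Take $G=1$ and the $M=(K-1)m$ functions $h[a,\mathcal V_i]$. Properties 1 and 3 are immediate. Property 2 follows by playing $a$ on pattern $i$ and action $K$ elsewhere.

By Prop. 8, constructions (a) and (b) give the first claim of the theorem, and (c) gives the second. ∎
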